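\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Minimax Sample Complexity for Recursive Entropic Risk Reinforcement Learning with a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

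\begin{abstract}
We determine the minimax sample complexity of value and policy learning in finite discounted Markov decision processes under recursive entropic risk with parameter $\beta\neq0$, given a generative model. For both tasks and every $\varepsilon>0$, we show that the plug-in algorithm MB-RS-QVI is $(\varepsilon,\delta)$-correct as soon as it has
\[
\frac{36\,\gamma^2}{\varepsilon^2(1-\gamma)\beta^2}\Big(e^{\frac{|\beta|}{2(1-\gamma)}}-1\Big)^2\log\frac{3SA}{\delta}
\]
samples per state-action pair. This improves the best known bounds by a factor $(1-\gamma)^{-1}$ for values and by up to $(1-\gamma)^{-3}$ for policies. For $\varepsilon\le\gamma\min\{\frac1{|\beta|},\frac{1}{4(1-\gamma)}\}$, we prove a lower bound that matches up to a universal constant under non-adaptive sampling, and that holds with $\log(S/\delta)$ under adaptive sampling. For larger $\varepsilon$ the rate changes. We identify it up to one logarithmic factor and attain it with a smoothed plug-in algorithm. In that regime, policy learning is harder than value learning by a factor exponential in $|\beta|\varepsilon$.
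\end{abstract}

\section{Introduction}

An agent that maximizes expected return is indifferent to how that return is distributed. Risk-sensitive reinforcement learning (RL) removes this indifference by replacing the expectation with a risk measure. One of the oldest choices is the entropic risk measure (ERM) \citep{howard}, whose parameter $\beta$ makes the agent risk-averse when $\beta>0$ and risk-seeking when $\beta<0$. If ERM is applied \emph{recursively}, once per transition, then discounted Markov decision processes (MDPs) retain Bellman equations and stationary optimal policies.

This paper asks how many calls to a generative model are needed to estimate the optimal Q-value to accuracy $\varepsilon$ (\emph{value learning}), or to find an $\varepsilon$-optimal policy (\emph{policy learning}), with probability $1-\delta$. For an MDP with $S$ states, $A$ actions and discount factor $\gamma$, write
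\[
H:=\frac1{1-\gamma},\qquad L:=|\beta|H,\qquad K:=\big(e^{L/2}-1\big)^2 .
\]
\citet{mt25} introduced the plug-in algorithm MB-RS-QVI for this problem. They proved upper bounds proportional to $e^{2L}$ and lower bounds proportional to $e^L$. \citet{bmt26a} reduced the upper bounds to $e^L$, leaving gaps of $H^2$ for value learning and $H^2\min\{S,H^2\}$ for policy learning.

We close both gaps. For small $\varepsilon$, the minimax sample complexity of either task under non-adaptive sampling is\footnote{$\Theta$ and $\asymp$ hide universal constants only. A tilde also hides logarithmic factors.}
\begin{equation}\label{eq:rate}
\Theta\bigg(\frac{SA\,\gamma^2HK}{\varepsilon^2\beta^2}\log\frac{SA}{\delta}\bigg),
\end{equation}
and the unmodified MB-RS-QVI attains it (Theorems \ref{thm:value}, \ref{thm:policy} and \ref{thm:lower}). Adaptive sampling can at best replace $\log(SA/\delta)$ by $\log(S/\delta)$. The constants are uniform over $\gamma\in(0,1)$ and $\beta\ne0$, and \eqref{eq:rate} tends to the optimal risk-neutral rate as $\beta\to0$. Table \ref{tab} compares this with earlier results.

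The rate \eqref{eq:rate} is no longer optimal once $\varepsilon$ is much larger than $\gamma/|\beta|$. We give an explicit function $n(\cdot)$ such that value learning needs $\widetilde\Theta(SA\,n(2\varepsilon))$ samples and policy learning needs $\widetilde\Theta(SA\,n(\varepsilon))$ samples (Theorems \ref{thm:smooth} and \ref{thm:lower}). This holds for all $\varepsilon$ up to any fixed fraction of the accuracy that is achievable without data. For $|\beta|\varepsilon\ge\gamma$, the ratio $n(\varepsilon)/n(2\varepsilon)$ is of order $e^{|\beta|\varepsilon/\gamma}$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Problem & Upper Bound & Lower Bound\\ \hline
Value Learning & $H$ \ [Thm.~\ref{thm:value}] & $H$ \ [Thm.~\ref{thm:lower}]\\
 & $H^2$ \ [\citealp{bmt26a}] & $1$ \ [\citealp{mt25}]\\ \hline
Policy Learning & $H$ \ [Thm.~\ref{thm:policy}] & $H$ \ [Thm.~\ref{thm:lower}]\\
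 & $H^2\min\{S,H^2\}$ \ [\citealp{bmt26a}] & $1$ \ [\citealp{mt25}]\\ \hline
\end{tabular}
\caption{Bounds with a generative model for small $\varepsilon$, $L\ge1$ and $\gamma\ge1/2$, in units of $SAe^{L}/(\varepsilon^2\beta^2)$ and without logarithms. A lower bound with the factor $H$ was known for \emph{offline} RL \citep{bmt26b}.}
\label{tab}
\end{table}

\section{Related Work}

\paragraph{Risk-neutral discounted RL.}
\citet{azar} obtained the rate $\widetilde\Theta(SAH^3/\varepsilon^2)$ from a total-variance argument and hard instances built on self-loops. \citet{agarwal} introduced absorbing MDPs to decouple the empirical optimal policy from the samples at one state, and \citet{li} covered the whole range of $\varepsilon$. Recently, \citet{zc26} proved that the plug-in method attains $\Theta(SAH^3\varepsilon^{-2}\log(SA/\delta))$, with a matching non-adaptive lower bound. Their \emph{Bellman residual bracketing} replaces a union bound over absorbing MDPs by the monotonicity of a scalar residual. Step~2 in the proof of Proposition~\ref{prop} is their idea, carried over to nonlinear operators. Our smoothing resembles the anchoring of \citet{zc25}, which mixes the empirical kernel with a jump to a fixed state in average-reward problems. We also borrow Bellman operators over relative-entropy balls from robust MDPs \citep{iyengar}, and the view of estimation error as a Hellinger modulus of continuity from \citet{donoho}.

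\paragraph{Risk-sensitive RL.}
The closest works are \citet{mt25} and \citet{bmt26a}, which treat exactly our setting. \citet{mt26} consider general optimized certainty equivalents. \citet{bmt26b} study the offline problem; we discuss their lower bound in Section~\ref{sec:compare}. In finite-horizon problems the exponentiated Bellman equation of a policy is linear, a fact used by \citet{fei} and \citet{essakine}. Discounting destroys this linearity. We work instead with the exponentially tilted kernel, which is familiar from the duality between ERM and KL-penalized robust MDPs \citep{zhang}.

Both \citet{essakine} and \citet{bmt26a} bound a variance by the inequality of \citet{bhatia}. That inequality comes from an identity in which a nonnegative term is discarded. The main new step here (Lemma~\ref{lem:sens}) is to keep this term and show that it telescopes along the tilted chain.

\section{Background}

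\paragraph{Notations.}
$\Delta(\cS)$ is the set of distributions on $\cS$, and $q(f):=\sum_s q(s)f(s)$. The norm $\|\cdot\|$ is the max-norm. Functions of vectors and inequalities between vectors are taken entrywise, and scalars are identified with constant vectors. $\KL$ is relative entropy, and $\kl(a,b)$ is its value for Bernoulli distributions with means $a$ and $b$.

\subsection{Entropic Risk Preferences}
For $q\in\Delta(\cS)$ and $v\in\R^S$, the ERM is $\rho_q(v):=-\frac1\beta\log q(e^{-\beta v})$. We also need a smoothed version. Let $v_\dagger:=0$ if $\beta>0$ and $v_\dagger:=H$ if $\beta<0$. This is the point of $[0,H]$ to which ERM gives the most weight. For $\eta\in[0,1)$, set
\[
\rho^\eta_q(v):=-\frac1\beta\log\Big((1-\eta)\,q(e^{-\beta v})+\eta\, e^{-\beta v_\dagger}\Big).
\]
Thus $\rho^0_q=\rho_q$. The map $\rho_q^\eta$ is nondecreasing and satisfies $\rho^\eta_q(v+c)\le\rho_q^\eta(v)+c$ for scalars $c\ge0$. It is therefore $1$-Lipschitz. It maps $[0,H]^S$ into $[0,H]$. Maxima and minima of such maps over $q$ have the same properties.

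\subsection{Discounted Markov Decision Processes with Entropic Risk}
An MDP $M=(\cS,\cA,P,R,\gamma)$ has an unknown kernel $P=(P_{s,a})$, a known reward $R:\cS\times\cA\to[0,1]$, and $\gamma\in(0,1)$. Policies are maps $\pi:\cS\to\cA$. For any kernel $q$ and any $\eta\in[0,1)$, define values by
\begin{align*}
Q^\pi_{q,\eta}(s,a)&=R(s,a)+\gamma\rho^\eta_{q_{s,a}}(V^\pi_{q,\eta}), & V^\pi_{q,\eta}(s)&=Q^\pi_{q,\eta}(s,\pi(s)),\\
Q^*_{q,\eta}(s,a)&=R(s,a)+\gamma\rho^\eta_{q_{s,a}}(V^*_{q,\eta}), & V^*_{q,\eta}(s)&=\max_aQ^*_{q,\eta}(s,a).
\end{align*}
These are fixed-point equations of monotone $\gamma$-contractions. Their solutions are unique and take values in $[0,H]$. By the comparison principle (Lemma~\ref{lem:comp}), $Q^*_{q,\eta}=\max_\pi Q^\pi_{q,\eta}$, and a greedy policy attains the maximum. For $q=P$ and $\eta=0$ we drop the subscripts. The resulting $Q^\pi,V^\pi,Q^*,V^*$ are the recursive ERM values of $M$; see \citet{mt25}.

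\paragraph{Learning Performance.}
A call to the generative model at $(s,a)$ returns an independent sample from $P_{s,a}$. A possibly randomized algorithm makes at most $T$ calls. It is \emph{non-adaptive} if the number of calls at each pair is fixed in advance.

\begin{definition}
An algorithm is \emph{$(\varepsilon,\delta)$-value-correct} on a class $\mathbb M$ if its output $Q$ satisfies $\P(\|Q-Q^*\|\le\varepsilon)\ge1-\delta$ for every $M\in\mathbb M$. It is \emph{$(\varepsilon,\delta)$-policy-correct} on $\mathbb M$ if its output $\pi$ satisfies $\P(\|V^*-V^\pi\|\le\varepsilon)\ge1-\delta$ for every $M\in\mathbb M$.
\end{definition}

Since $R\le Q^\pi\le R+\gamma H$, value learning needs no samples when $2\varepsilon\ge\gamma H$, and policy learning needs none when $\varepsilon\ge\gamma H$.

\section{Model-Based ERM Q-Value Iteration}

Algorithm~\ref{alg} makes $T=NSA$ calls and runs Q-value iteration on the empirical kernel. With $\eta=0$ it is MB-RS-QVI of \citet{mt25}. With $\eta>0$ it plans as if every transition led, with probability $\eta$, to an absorbing state of value $v_\dagger$.

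\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{sample size $N$, number of iterations $k$, smoothing level $\eta\in[0,1)$}
Draw $N$ samples at each $(s,a)$, and let $\widehat P_{s,a}$ be their empirical distribution\;
$Q_0=0$\;
\For{$j=0,\dots,k-1$}{
$Q_{j+1}(s,a)=R(s,a)+\gamma\rho^\eta_{\widehat P_{s,a}}\big(\max_{a'}Q_j(\cdot,a')\big)$ for all $(s,a)$\;}
\KwRet $Q_k$ and a policy $\pi_k$ with $\pi_k(s)\in\arg\max_aQ_k(s,a)$\;
\caption{MB-RS-QVI with smoothing}\label{alg}
\end{algorithm}

\section{Sample Complexity Analysis of MB-RS-QVI}

The first two theorems concern the original algorithm. The upper bounds hold for every MDP, every $\beta\ne0$ and every $\delta\in(0,1)$.

\begin{theorem}[Sample complexity, value learning]\label{thm:value}
Let $\varepsilon>0$, $\eta=0$ and $k\ge H\log(3H^2/\varepsilon)$. If
\[
T\ge\frac{9\,SA\,\gamma^2}{\varepsilon^2(1-\gamma)\beta^2}\Big(e^{\frac{|\beta|}{2(1-\gamma)}}-1\Big)^2\log\frac{3SA}{\delta},
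\]
then $\P(\|Q^*-Q_k\|\le\varepsilon)\ge1-\delta$.
\end{theorem}

\begin{theorem}[Sample complexity, policy learning]\label{thm:policy}
Let $\varepsilon>0$, $\eta=0$ and $k\ge H\log(3H^2/\varepsilon)$. If
\[
T\ge\frac{36\,SA\,\gamma^2}{\varepsilon^2(1-\gamma)\beta^2}\Big(e^{\frac{|\beta|}{2(1-\gamma)}}-1\Big)^2\log\frac{3SA}{\delta},
\]
then $\P(\|V^*-V^{\pi_k}\|\le\varepsilon)\ge1-\delta$.
\end{theorem}

To describe the optimal rate at larger $\varepsilon$, define for $x\in[0,L)$
\[
h(x):=e^x-e^{\gamma x},\qquad p(x):=\frac{h(x)}{e^L-e^{\gamma x}}\in[0,1).
\]
The definition of $p$ and the mean value theorem give
\begin{gather}
(1-p(x))\,e^{\gamma x}+p(x)\,e^L=e^x,\label{eq:p}\\
(1-\gamma)xe^{\gamma x}\le h(x)\le(1-\gamma)xe^x.\label{eq:h}
\end{gather}
For a tolerance $\alpha\in(0,\gamma H)$, put
\begin{equation}\label{eq:n}
y:=\frac{|\beta|\alpha}{\gamma}\in(0,L),\qquad w:=\min\{1,y\},\qquad n(\alpha):=\frac{K}{w\,h(y)}.
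\end{equation}
We will take $\alpha=2\varepsilon$ for value learning and $\alpha=\varepsilon$ for policy learning.

\begin{theorem}[Sample complexity with smoothing]\label{thm:smooth}
Let $\alpha\in(0,\gamma H)$ and $x:=y-w$. Run Algorithm~\ref{alg} with $\eta=p(x)$ and $k\ge H\log\big(6H^2|\beta|/(\gamma w)\big)$. If
\[
T\ge200\,SA\,n(\alpha)\log\frac{3SA}\delta,
\]
then with probability at least $1-\delta$,
\[
\Big\|Q_k+\frac{\gamma x}{2\beta}-Q^*\Big\|\le\frac\alpha2\qquad\text{and}\qquad\|V^*-V^{\pi_k}\|\le\alpha .
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
For each $\lambda\in(0,1)$ there is $c_\lambda>0$ with the following property. Let $S,A\ge2$, $\gamma\in(0,1)$, $\beta\ne0$, $0<\delta\le1/32$ and $0<\alpha\le(1-\lambda)\gamma H$. There is a class $\mathbb M$ of MDPs with $S$ states and $A$ actions such that every algorithm that is $(\alpha/2,\delta)$-value-correct or $(\alpha,\delta)$-policy-correct on $\mathbb M$ satisfies
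\begin{equation}\label{eq:lbA}
T\ge c_\lambda\,SA\,n(\alpha)\max\bigg\{1,\frac{\log(S/\delta)}{\max\{1,y\}}\bigg\}.
\end{equation}
If moreover the algorithm is non-adaptive and $y\le2$, then
\begin{equation}\label{eq:lbB}
T\ge c_\lambda\,SA\,n(\alpha)\log\frac{SA}\delta .
\end{equation}
\end{theorem}

\begin{corollary}[Minimax rates]\label{cor}
Let $S,A\ge2$ and $\delta\le1/32$.
\begin{enumerate}
\item[(i)] If $\varepsilon\le\gamma\min\{1/|\beta|,H/4\}$, the non-adaptive minimax sample complexity of both tasks is \eqref{eq:rate}. For adaptive algorithms, the lower bound holds with $\log(S/\delta)$ in place of $\log(SA/\delta)$.
\item[(ii)] Let $\alpha=2\varepsilon$ for value learning and $\alpha=\varepsilon$ for policy learning. If $\alpha\le(1-\lambda)\gamma H$, the minimax sample complexity, adaptive or not, lies between $c_\lambda SA\,n(\alpha)$ and $207\,SA\,n(\alpha)\log(3SA/\delta)$.
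\end{enumerate}
\end{corollary}

\begin{proof}
We have $wh(y)\le w^2e^y\le\min\{1,L\}^2e^L$ and $K=e^L(1-e^{-L/2})^2\ge\min\{1,L\}^2e^L/7$. Hence $n(\alpha)\ge1/7$, and rounding $N$ up to an integer raises the constant $200$ to at most $207$. Part (ii) now follows from Theorems \ref{thm:smooth} and \ref{thm:lower}. In part (i) we may take $\lambda=1/2$, and $y\le2$ for both tasks. For such $y$, \eqref{eq:h} gives $n(\alpha)\asymp HK/y^2=\gamma^2HK/(\alpha^2\beta^2)$, and the same two theorems apply.
\end{proof}

\subsection{Comparison with Existing Bounds}\label{sec:compare}

\paragraph{Improvement over existing upper bounds.}
The leading term in Theorem~1 of \citet{bmt26a} is
\[
\frac{32\,SA\,\gamma^2H^2}{\varepsilon^2\beta^2}\big(e^L+e^{-L}-2\big)\log\frac{2SA}\delta .
\]
Since $e^L+e^{-L}-2=K(1+e^{-L/2})^2\in[K,4K]$, Theorem~\ref{thm:value} is smaller by a factor of at least $H$ for all parameter values. It also has no lower-order terms. For $\gamma\ge1/2$, Theorem~\ref{thm:policy} improves their policy bound by a factor $H\min\{S,H^2\}$, up to logarithms.\footnote{One branch of their Theorem~2 has a prefactor $\gamma^4$. By Theorem~\ref{thm:lower}, the prefactor cannot be of smaller order than $\gamma^2$ as $\gamma\to0$. We therefore compare for $\gamma\ge1/2$, where powers of $\gamma$ are immaterial.}

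\paragraph{Comparison with existing lower bounds.}
The lower bounds of \citet{mt25} are $\widetilde\Omega(SA\gamma^2e^L/(\varepsilon^2\beta^2))$ for small $\varepsilon$. Theorem~\ref{thm:lower} gains a factor $H$. This factor has already appeared in the offline setting. \citet{bmt26b} show that policy learning from a fixed dataset with clipped concentrability $C$ needs $\Omega(SC\gamma^2HK/(\varepsilon^2\beta^2))$ samples at constant confidence, when $\gamma\ge3/4$ and $\varepsilon\le\gamma(1-e^{-L})/(256|\beta|)$. Beyond that result, Theorem~\ref{thm:lower} covers adaptive queries, value learning, the logarithmic factors, and large $\varepsilon$.

\paragraph{The regime $|\beta|\varepsilon\ge\gamma$.}
For $1\le y\le H$ we have $n(\alpha)\asymp He^{L-y}/y$, so the sample complexity decays exponentially in the tolerance. The factor $2$ between the two tasks then matters. For $y=|\beta|\varepsilon/\gamma\in[1,L/2)$,
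\[
\frac{n(\varepsilon)}{n(2\varepsilon)}=\frac{h(2y)}{h(y)}=e^y+e^{\gamma y}.
\]
Remark~\ref{rem:plug} shows that the unsmoothed plug-in estimate of $Q^*$ loses this factor.

\begin{remark}[Risk-neutral consistency]
As $\beta\to0$, $K/\beta^2\to H^2/4$. The bound of Theorem~\ref{thm:policy} tends to $9SA\gamma^2H^3\varepsilon^{-2}\log(3SA/\delta)$, which is the optimal order found by \citet{zc26}. The limits of the bounds of \citet{bmt26a} scale as $H^4$ and $H^4\min\{S,H^2\}$.
\end{remark}

\section{Proofs: Sample Complexity Upper Bounds}

We begin with a change of variables that treats both signs of $\beta$ together. The affine map $\iota(v):=L-\beta(v-v_\dagger)$ sends $[0,H]$ onto $[0,L]$, and
\[
\iota\big(\rho^\eta_q(v)\big)=\log\big((1-\eta)\,q(e^{\iota(v)})+\eta e^L\big).
\]
Fix a policy $\pi$ and a kernel $q$, and let $z(s,a):=\iota\big(\rho^\eta_{q_{s,a}}(V^\pi_{q,\eta})\big)\in[0,L]$. As $\iota$ is affine,
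\begin{equation}\label{eq:Qz}
\iota\big(Q^\pi_{q,\eta}\big)=(1-\gamma)\,\iota(HR)+\gamma z .
\end{equation}
Put $r(s):=\iota(HR(s,\pi(s)))\in[0,L]$. Then $z$ is the fixed point of the monotone $\gamma$-contraction
\begin{equation}\label{eq:Psi}
\Psi_{q,\eta}(z)(s,a):=\log\big((1-\eta)\,q_{s,a}(e^{u})+\eta e^L\big),\qquad u(s):=(1-\gamma)r(s)+\gamma z(s,\pi(s)).
\end{equation}
At the fixed point, $u=\iota(V^\pi_{q,\eta})\in[0,L]^S$.

Throughout this section,
\[
\kappa:=\frac{\log(3SA/\delta)}{N},\qquad D:=1-\gamma+\eta e^L,\qquad\omega:=\frac{2\gamma}{|\beta|}\sqrt{\frac{\kappa K}{D}},
\]
and $\cK_{s,a}:=\{\mu\in\Delta(\cS):\KL(\mu\|P_{s,a})\le\kappa\}$, which is a compact set.

\subsection{Sensitivity to the Transition Kernel}

\begin{lemma}\label{lem:sens}
If $q_{s,a}\in\cK_{s,a}$ for all $(s,a)$, then $\|Q^\pi_{q,\eta}-Q^\pi_{P,\eta}\|\le\omega$ for every $\pi$. Consequently, $\|Q^*_{q,\eta}-Q^*_{P,\eta}\|\le\omega$.
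\end{lemma}

\begin{proof}
\emph{Step 1: a path from $P$ to $q$.} Fix $(s,a)$, and let $\vartheta\in[0,\pi/2]$ be the angle between the Euclidean unit vectors $\sqrt{P_{s,a}}$ and $\sqrt{q_{s,a}}$. Jensen's inequality gives $\cos\vartheta\ge e^{-\KL(q_{s,a}\|P_{s,a})/2}$. Integrating $\tan t\ge t$ gives $\cos\vartheta\le e^{-\vartheta^2/2}$. Hence $\vartheta\le\sqrt\kappa$.

Let $(\xi_t)_{t\in[0,1]}$ be the great-circle arc between the two vectors, traversed at speed $\vartheta$. Set $q^t_{s,a}:=\xi_t^2\in\Delta(\cS)$. Its derivative $\dot q^t_{s,a}=2\xi_t\dot\xi_t$ sums to zero. By Cauchy--Schwarz, for any vector $f$ and scalar $c$,
\begin{equation}\label{eq:speed}
|\dot q^t_{s,a}(f)|=|\dot q^t_{s,a}(f-c)|\le2\sqrt{\kappa\; q^t_{s,a}\big((f-c)^2\big)} .
\end{equation}

\emph{Step 2: differentiating the fixed point.} Let $z=z_t$ be the fixed point of $\Psi_{q^t,\eta}$, with $u$ as in \eqref{eq:Psi}. The Jacobian of $\Psi_{q^t,\eta}$ at $z$ is $\gamma\widetilde P$, where
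\[
(\widetilde Pf)(s,a):=(1-\eta)\sum_{s'}q^t_{s,a}(s')\,e^{u(s')-z(s,a)}f(s',\pi(s')).
\]
The matrix $\widetilde P$ is nonnegative, and $\widetilde P\one=1-\eta e^{L-z}\le1$. So $G:=(I-\gamma\widetilde P)^{-1}=\sum_{j\ge0}\gamma^j\widetilde P^j$ exists and is nonnegative. By the implicit function theorem and uniqueness of the fixed point, $t\mapsto z_t$ is continuously differentiable, with
\[
\dot z=Gd,\qquad d(s,a):=(1-\eta)\,e^{-z(s,a)}\,\dot q^t_{s,a}(e^u).
\]
Let $Y_{s,a}$ be a random variable equal to $e^{u(s')}$ with probability $(1-\eta)q^t_{s,a}(s')$ and to $e^L$ with probability $\eta$. Its mean is $e^{z(s,a)}$. Denote its variance by $\sigma^2(s,a)$. Taking $c=e^{z(s,a)}$ in \eqref{eq:speed} gives $|d|\le2\sqrt{\kappa(1-\eta)}\,e^{-z}\sigma$. Applying Cauchy--Schwarz to each row of $G$, we obtain
\begin{equation}\label{eq:CS}
|\dot z|\le2\sqrt{\kappa(1-\eta)}\;\sqrt{G(e^{-z}\sigma^2)}\;\sqrt{G(e^{-z})}.
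\end{equation}

\emph{Step 3: the variances telescope.} Let
\[
\phi(x):=e^{-x}(e^L-e^x)(e^x-1)=e^L+1-e^x-e^{L-x}.
\]
On $[0,L]$ this function is concave and nonnegative, and its maximum is $\phi(L/2)=K$. For $Y=Y_{s,a}$,
\[
(e^L-\E Y)(\E Y-1)=\operatorname{Var}(Y)+\E\big[(e^L-Y)(Y-1)\big].
\]
The outcome $Y=e^L$ contributes nothing to the last term. Dividing by $\E Y=e^{z(s,a)}$ gives
\[
\phi(z(s,a))=e^{-z(s,a)}\sigma^2(s,a)+(1-\eta)\sum_{s'}q^t_{s,a}(s')\,e^{u(s')-z(s,a)}\phi(u(s')).
\]
By concavity and nonnegativity of $\phi$,
\[
\phi(u(s'))\ge(1-\gamma)\phi(r(s'))+\gamma\phi\big(z(s',\pi(s'))\big)\ge\gamma\phi\big(z(s',\pi(s'))\big).
\]
Thus $e^{-z}\sigma^2\le(I-\gamma\widetilde P)\phi(z)$. Applying $G$ yields
\begin{equation}\label{eq:var}
G(e^{-z}\sigma^2)\le\phi(z)\le K.
\end{equation}

\emph{Step 4: the effective horizon.} Since $u\ge0$, we have $e^z\ge1-\eta+\eta e^L$. Therefore
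\[
(I-\gamma\widetilde P)\one=e^{-z}\big((1-\gamma)e^z+\gamma\eta e^L\big)\ge e^{-z}\big((1-\gamma)(1-\eta)+\eta e^L\big)\ge(1-\eta)De^{-z}.
\]
Applying $G$ gives $G(e^{-z})\le1/((1-\eta)D)$. Together with \eqref{eq:CS} and \eqref{eq:var}, this shows $\|\dot z\|\le2\sqrt{\kappa K/D}$ for all $t$. Integrating over $[0,1]$ and using \eqref{eq:Qz} proves the first claim. The second follows by maximizing over $\pi$.
\end{proof}

\subsection{From Sensitivity to Estimation Error}

When $S$ is large, $\widehat P_{s,a}$ need not belong to $\cK_{s,a}$, so Lemma~\ref{lem:sens} cannot be applied to $\widehat P$ itself. It turns out to be enough to control $\widehat P_{s,a}$ in three directions.

\begin{proposition}\label{prop}
For any $N$, $k$ and $\eta\in[0,1)$, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\[
\|Q_k-Q^*_{P,\eta}\|\le\omega+\gamma^kH\qquad\text{and}\qquad\|V^*_{P,\eta}-V^{\pi_k}_{P,\eta}\|\le2\omega+\gamma^kH^2 .
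\]
\end{proposition}

\begin{proof}
Write $\widehat\rho_{s,a}:=\rho^\eta_{\widehat P_{s,a}}$, $\widehat Q:=Q^*_{\widehat P,\eta}$, $\widehat V:=V^*_{\widehat P,\eta}$ and $\tau:=\gamma^kH$. Monotonicity and contraction give $\widehat Q-\tau\le Q_k\le\widehat Q$. Hence
\begin{equation}\label{eq:greedy}
\widehat Q(s,\pi_k(s))\ge\max_aQ_k(s,a)\ge\widehat V(s)-\tau\qquad\text{for all }s.
\end{equation}
Let $\rho^+_{s,a}(v)$ and $\rho^-_{s,a}(v)$ be the maximum and minimum of $\rho^\eta_\mu(v)$ over $\mu\in\cK_{s,a}$. For fixed $v$, the quantity $\rho^\eta_\mu(v)$ is a strictly monotone function of $\mu(e^{-\beta v})$. Lemma~\ref{lem:chernoff} with $f=\pm e^{-\beta v}$ therefore gives
\begin{equation}\label{eq:conc}
\P\big(\widehat\rho_{s,a}(v)>\rho^+_{s,a}(v)\big)\le\frac\delta{3SA},\qquad\P\big(\widehat\rho_{s,a}(v)<\rho^-_{s,a}(v)\big)\le\frac\delta{3SA}.
\end{equation}
By conditioning, \eqref{eq:conc} also holds for a random $v$ that is independent of $\widehat P_{s,a}$.

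\emph{Step 1: the value.} Let $Q^\pm$ be the unique solutions of
\[
Q^\pm(s,a)=R(s,a)+\gamma\rho^\pm_{s,a}(V^\pm),\qquad V^\pm(s)=\max_aQ^\pm(s,a).
\]
They are deterministic. If $q^\pm_{s,a}\in\cK_{s,a}$ attains $\rho^\pm_{s,a}(V^\pm)$, then $Q^\pm=Q^*_{q^\pm,\eta}$. So $\|Q^\pm-Q^*_{P,\eta}\|\le\omega$ by Lemma~\ref{lem:sens}.

By \eqref{eq:conc}, with probability at least $1-2\delta/3$, all pairs satisfy $\widehat\rho_{s,a}(V^+)\le\rho^+_{s,a}(V^+)$ and $\widehat\rho_{s,a}(V^-)\ge\rho^-_{s,a}(V^-)$. On this event, Lemma~\ref{lem:comp} applied to the empirical Bellman operator gives $Q^-\le\widehat Q\le Q^+$. Thus
\begin{equation}\label{eq:Qhat}
\|\widehat Q-Q^*_{P,\eta}\|\le\omega,
\end{equation}
which implies the first claim.

\emph{Step 2: nearly greedy actions.} Fix $(s,a)$. We show that, with probability at least $1-\delta/(3SA)$,
\begin{equation}\label{eq:impl}
\widehat V(s)\le\widehat Q(s,a)+\tau\quad\Longrightarrow\quad\widehat V(s)\le R(s,a)+\gamma\rho^+_{s,a}(\widehat V)+\tau .
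\end{equation}
The argument adapts the residual bracketing of \citet{zc26}. For $t\in\R$, let $W_t\in\R^S$ be the unique solution of
\[
W_t(s)=t,\qquad W_t(s')=\max_{a'}\big\{R(s',a')+\gamma\widehat\rho_{s',a'}(W_t)\big\}\quad\text{for }s'\ne s.
\]
The family $(W_t)_{t\in\R}$ is independent of $\widehat P_{s,a}$, and $W_{\hat t}=\widehat V$ for $\hat t:=\widehat V(s)$. Moreover, $\|W_t-W_{t'}\|\le\max\{|t-t'|,\gamma\|W_t-W_{t'}\|\}$, so $t\mapsto W_t$ is $1$-Lipschitz. Define
\[
\widehat g(t):=R(s,a)+\gamma\widehat\rho_{s,a}(W_t)+\tau-t,\qquad g(t):=R(s,a)+\gamma\rho^+_{s,a}(W_t)+\tau-t.
\]
Each is a $\gamma$-Lipschitz function minus $t$, and hence a strictly decreasing bijection of $\R$. Let $t^+$ be the zero of $g$. The vector $W_{t^+}$ is independent of $\widehat P_{s,a}$. By \eqref{eq:conc}, $\widehat g(t^+)\le g(t^+)=0$ with probability at least $1-\delta/(3SA)$. On this event, $\widehat g(\hat t)\ge0$ forces $\hat t\le t^+$, and so $g(\hat t)\ge0$. This is \eqref{eq:impl}.

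\emph{Step 3: the policy.} With probability at least $1-\delta$, \eqref{eq:Qhat} holds and \eqref{eq:impl} holds for all pairs. Choose $q_{s,a}\in\cK_{s,a}$ attaining $\rho^+_{s,a}(\widehat V)$. By \eqref{eq:greedy} and \eqref{eq:impl},
\[
\widehat V(s)\le R(s,\pi_k(s))+\gamma\rho^\eta_{q_{s,\pi_k(s)}}(\widehat V)+\tau\qquad\text{for all }s.
\]
Lemma~\ref{lem:comp} gives $\widehat V\le V^{\pi_k}_{q,\eta}+\tau H$. Lemma~\ref{lem:sens} is deterministic, so it applies to the data-dependent pair $(q,\pi_k)$. Hence
\[
V^*_{P,\eta}-\omega\le\widehat V\le V^{\pi_k}_{P,\eta}+\omega+\tau H .
\]
Since $V^{\pi_k}_{P,\eta}\le V^*_{P,\eta}$, the second claim follows.
\end{proof}

\subsection{Proof of Theorems \ref{thm:value} and \ref{thm:policy}}

For $\eta=0$ we have $D=1/H$, so
\[
\omega=\frac{2\gamma}{|\beta|}\sqrt{\frac{HK\log(3SA/\delta)}{N}} .
\]
The condition on $k$ gives $\gamma^kH\le\gamma^kH^2\le\varepsilon/3$. With $N=T/(SA)$, the hypothesis of Theorem~\ref{thm:value} gives $\omega\le2\varepsilon/3$, and that of Theorem~\ref{thm:policy} gives $\omega\le\varepsilon/3$. Both theorems now follow from Proposition~\ref{prop}. \qed

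\subsection{Proof of Theorem \ref{thm:smooth}}

\paragraph{Bias.}
Fix $\pi$, and let $z^0$ and $z^\eta$ be the fixed points of $\Psi_{P,0}$ and $\Psi_{P,\eta}$. Using $0\le z^0\le L$, $\eta=p(x)$ and \eqref{eq:p},
\begin{align*}
\Psi_{P,\eta}(z^0)&=\log\big((1-\eta)e^{z^0}+\eta e^L\big)\ge z^0,\\
\Psi_{P,\eta}(z^0+x)&=\log\big((1-\eta)e^{z^0+\gamma x}+\eta e^L\big)\le z^0+\log\big((1-\eta)e^{\gamma x}+\eta e^L\big)=z^0+x .
\end{align*}
By Lemma~\ref{lem:comp}, $0\le z^\eta-z^0\le x$. By \eqref{eq:Qz}, $Q^\pi_{P,\eta}-Q^\pi=-\frac\gamma\beta(z^\eta-z^0)$. Therefore
\begin{equation}\label{eq:bias}
\Big\|Q^\pi_{P,\eta}+\frac{\gamma x}{2\beta}-Q^\pi\Big\|\le\frac{\gamma x}{2|\beta|}.
\end{equation}
Maximizing over $\pi$ gives the same bound for the optimal Q-values.

\paragraph{Statistical error.}
Note that $D\ge1-\gamma+h(x)$. We claim that $h(y)\le2e\,wD$. If $y\le1$, then \eqref{eq:h} gives $h(y)\le e(1-\gamma)w\le e\,wD$. If $y>1$, then $w=1$ and
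\[
h(y)=e\,h(x)+e^{\gamma x}h(1)\le eD+e(1-\gamma)e^{\gamma x}.
\]
Since $e^{\gamma x}\le1+xe^{\gamma x}$, \eqref{eq:h} gives $(1-\gamma)e^{\gamma x}\le1-\gamma+h(x)\le D$. This proves the claim. The hypothesis on $T$ now yields
\[
\kappa\le\frac{wh(y)}{200K}\le\frac{w^2D}{36K},\qquad\text{and so}\qquad\omega\le\frac{\gamma w}{3|\beta|}.
\]

\paragraph{Final bound.}
The condition on $k$ gives $\gamma^kH^2\le\gamma w/(6|\beta|)$. On the event of Proposition~\ref{prop}, \eqref{eq:bias} implies
\begin{align*}
\Big\|Q_k+\frac{\gamma x}{2\beta}-Q^*\Big\|&\le\frac\gamma{|\beta|}\Big(\frac x2+\frac w3+\frac w6\Big)=\frac\alpha2,\\
\|V^*-V^{\pi_k}\|&\le\frac\gamma{|\beta|}\Big(x+\frac{2w}3+\frac w6\Big)\le\alpha .
\end{align*}
In the second line \eqref{eq:bias} is used twice, and the two shifts $\gamma x/(2\beta)$ cancel. \qed

\section{Proofs: Sample Complexity Lower Bounds}

\subsection{The Hard Instances}

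Let $m:=S-1$. The states are $1,\dots,m$ and an absorbing state $\dagger$. If $\beta<0$, the reward is $1$ at $\dagger$ and $0$ elsewhere. If $\beta>0$, it is $0$ at $\dagger$ and $1$ elsewhere. An action at $s\le m$ moves to $\dagger$ with some \emph{exit probability} and otherwise stays at $s$.

In the notation of \eqref{eq:Psi}, $u(\dagger)=L$ and $r(s)=0$ for $s\le m$. Suppose that the action $\pi(s)$ has exit probability $p(x)$. Then \eqref{eq:p} shows that $z(s,\pi(s))=x$, and hence
\begin{equation}\label{eq:gadget}
\iota(V^\pi(s))=\gamma x .
\end{equation}
The next lemma provides two exit probabilities that are hard to distinguish.

\begin{lemma}\label{lem:pair}
Let $0<\alpha\le(1-\lambda)\gamma H$ and $n:=n(\alpha)$. There are $0<x_0<x_1<L$ with $x_1-x_0>y$ such that $p_i:=p(x_i)$ satisfy $0<p_0<p_1<1$ and the following bounds, where $C_\lambda$ depends only on $\lambda$:
\begin{enumerate}
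\item[(a)] $J:=\kl(p_0,p_1)+\kl(p_1,p_0)\le C_\lambda\max\{1,y\}/n$;
\item[(b)] if $y\ge1$, then $p_1-p_0\le C_\lambda/n$;
\item[(c)] if $y\le2$, then $\chi:=\max_{i\in\{0,1\}}\frac{(p_1-p_0)^2}{p_i(1-p_i)}\le C_\lambda/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b:=\min\{1,L\}$, so that $w\le b$ and $K\le b^2e^L$. Take $x_0:=\lambda b/4$ and $x_1:=x_0+y+\lambda w/4$. Since $y\le(1-\lambda)L$,
\[
x_1-x_0\le\tfrac54y,\qquad x_1\le y+\tfrac b2,\qquad L-x_1\ge\tfrac{\lambda b}2 .
\]
Consider the odds $o(x):=\frac{p(x)}{1-p(x)}=\frac{h(x)}{e^L-e^x}$, and put $o_i:=o(x_i)$ and $\zeta:=\log(o_1/o_0)$. On $[x_0,x_1]$,
\[
0<(\log o)'(x)=1+\frac{1-\gamma}{e^{(1-\gamma)x}-1}+\frac1{e^{L-x}-1}\le1+\frac1x+\frac1{L-x}\le\frac7{\lambda b}.
\]
Hence $p_0<p_1$, and
\begin{equation}\label{eq:zeta}
\zeta\le\frac{9y}{\lambda b},\qquad\min\{1,\zeta\}\le\frac{9w}{\lambda b}.
\end{equation}
The second bound follows from the first if $y\le1$, and from $w=b=1$ otherwise.

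Next, $h(x)=e^x(1-e^{-(1-\gamma)x})$, where the second factor is concave and vanishes at $0$. Thus
\[
h(x_1)\le e^{1/2}\,\frac{x_1}y\,h(y)\le e^{1/2}\,\frac{3b}{2w}\,h(y).
\]
Also, $e^L-e^{x_1}\ge e^L(1-e^{-\lambda b/2})\ge e^L\lambda b/4$. Using $h(y)=K/(wn)$, we get
\begin{equation}\label{eq:o1}
o_1\le\frac{10\,h(y)}{\lambda we^L}\le\frac{10\,b^2}{\lambda w^2n}.
\end{equation}

Now
\[
p_1-p_0=\frac{o_1-o_0}{(1+o_0)(1+o_1)}\qquad\text{and}\qquad o_1-o_0\le o_1\min\{1,\zeta\}.
\]
If $y\ge1$, then $w=b=1$, and (b) follows from \eqref{eq:o1}. Since $J=(p_1-p_0)\zeta$, the bounds \eqref{eq:zeta} and \eqref{eq:o1} give $J\le810\,y/(\lambda^3wn)$, which is (a). Finally, $p_i(1-p_i)=o_i/(1+o_i)^2$, so $\chi\le(o_1-o_0)^2/o_0\le o_1\zeta^2e^\zeta$. If $y\le2$, then $y\le2w\le2b$, and this is at most $3240\,e^{18/\lambda}/(\lambda^3n)$.
\end{proof}

Call $p_1$ \emph{good} and $p_0$ \emph{bad} if $\beta<0$, and exchange the names if $\beta>0$. By \eqref{eq:gadget}, $V^\pi(s)$ equals a number $v_{\rm g}$ if $\pi(s)$ has the good exit probability and a number $v_{\rm b}$ if it has the bad one. These satisfy
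\begin{equation}\label{eq:gap}
v_{\rm g}-v_{\rm b}=\gamma(x_1-x_0)/|\beta|>\alpha .
\end{equation}
For $\theta\in\{0,1,\dots,A\}^m$, let $M_\theta$ be the MDP in which action $\theta_s$ is good at state $s$ and all other actions are bad. If $\theta_s=0$, every action at $s$ is bad. Let $\mathbb M$ be the set of all $M_\theta$.

\subsection{Proof of Theorem \ref{thm:lower}}

Write $\P_\theta$ and $\E_\theta$ for probability and expectation when the algorithm runs on $M_\theta$. Let $N_{s,a}$ be its number of calls at $(s,a)$. Say that an output $Q$ is \emph{right at $s$ for $\theta$} if $|\max_aQ(s,a)-V^*(s)|\le\alpha/2$ in $M_\theta$. Say that an output $\pi$ is right at $s$ for $\theta$ if $V^*(s)-V^\pi(s)\le\alpha$ in $M_\theta$. Both properties depend on $\theta$ only through $\theta_s$. Under $\P_\theta$, the output is right for $\theta$ at all $s\le m$ with probability at least $1-\delta$.

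\paragraph{Adaptive algorithms.}
Let $E_{\theta,s}$ be the event that, among the states $1,\dots,m$, the output is wrong for $\theta$ at $s$ and only at $s$. For fixed $\theta$ these events are disjoint, so
\begin{equation}\label{eq:disj}
\sum_{s\le m}\P_\theta(E_{\theta,s})\le\delta .
\end{equation}
Draw $\theta$ with independent coordinates, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,A\}$. Independently, draw $s\le m$ and $a\le A$ uniformly. Let $\theta^0$ and $\theta^1$ be obtained from $\theta$ by setting coordinate $s$ to $0$ and to $a$, respectively. Let $E:=E_{\theta^1,s}$. With $\langle\cdot\rangle$ denoting the average over $(\theta,s,a)$, define
\[
\mu_0:=\langle\P_{\theta^0}(E)\rangle,\qquad\mu_1:=\langle\P_{\theta^1}(E)\rangle,\qquad\overline N:=\langle\E_{\theta^0}N_{s,a}\rangle .
\]
Given $s$, the laws of $\theta^0$ and $\theta^1$ are those of $\theta$ conditioned on $\{\theta_s=0\}$ and on $\{\theta_s\ne0\}$. Both events have probability $1/2$, and $\theta^0$ does not depend on $a$. Hence \eqref{eq:disj} and $\sum_{s,a}N_{s,a}\le T$ give
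\[
\mu_1\le\frac{2\delta}m,\qquad\overline N\le\frac{2T}{mA}.
\]
Suppose that the output is right for $\theta^0$ at all states. By \eqref{eq:gap}, $E$ then occurs for every $a$ in value learning, and for every $a\ne\pi(s)$ in policy learning. So $\mu_0\ge(1-\delta)(1-1/A)\ge1/3$.

The MDPs $M_{\theta^0}$ and $M_{\theta^1}$ differ only at $(s,a)$. The chain rule and data processing for relative entropy \citep[Lemma~1]{kaufmann} give
\[
\kl\big(\P_{\theta^0}(E),\P_{\theta^1}(E)\big)\le J\,\E_{\theta^0}N_{s,a}.
\]
We average this inequality and use the joint convexity of $\kl$:
\[
J\overline N\ge\kl(\mu_0,\mu_1)\ge\mu_0\log\frac1{\mu_1}-\log2\ge\frac13\log\frac m{16\delta}\ge\frac1{18}\log\frac S\delta .
\]
The last step uses $m\ge S/2$ and $S/\delta\ge64$. By Lemma~\ref{lem:pair}(a),
\begin{equation}\label{eq:lb1}
T\ge\frac{SA\,n(\alpha)}{72\,C_\lambda}\cdot\frac{\log(S/\delta)}{\max\{1,y\}}.
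\end{equation}
This proves \eqref{eq:lbA} for $y\le1$.

For $y>1$, couple the runs on $M_{\theta^0}$ and $M_{\theta^1}$ by using the same internal randomness and the same uniform variable for each call. While the runs agree, each call at $(s,a)$ separates them with probability $p_1-p_0$, and no other call does. So they separate with probability at most $(p_1-p_0)\E_{\theta^0}N_{s,a}$. Averaging gives $(p_1-p_0)\overline N\ge\mu_0-\mu_1\ge1/4$. Lemma~\ref{lem:pair}(b) then yields $T\ge SA\,n(\alpha)/(16C_\lambda)$. Together with \eqref{eq:lb1}, this proves \eqref{eq:lbA}.

\paragraph{Non-adaptive algorithms.}
Now the $N_{s,a}$ are fixed and $y\le2$. Choose $s\le m$ with $\sum_aN_{s,a}\le T/m$. There is a set $I$ of at least $A/2$ actions with $N_{s,a}\le2T/(mA)$. Let $\P_0$ correspond to $\theta=0$. For $a\in I$, let $\P_a$ correspond to the vector whose only nonzero coordinate is $\theta_s=a$.

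The likelihood ratio $Z_a:=d\P_a/d\P_0$ depends only on the samples at $(s,a)$. Under $\P_0$, the $Z_a$ are therefore independent. They have mean $1$, and
\[
\E_0Z_a^2\le(1+\chi)^{N_{s,a}}\le B:=\exp\Big(\frac{2T\chi}{mA}\Big).
\]
Let $F_a$ be the event that the output is right at $s$ when $\theta_s=a$. Correctness gives $|I|(1-\delta)\le\sum_{a\in I}\E_0[Z_a\one_{F_a}]$.

In policy learning, the events $F_a=\{\pi(s)=a\}$ are disjoint. By Cauchy--Schwarz, the sum is at most $\sum_{a\in I}\sqrt{B\,\P_0(F_a)}\le\sqrt{|I|B}$. In value learning, all $F_a$ equal a single event $F$, and $\P_0(F)\le\delta$ by \eqref{eq:gap}. The sum is then at most
\[
|I|\delta+\E_0\Big|\sum_{a\in I}(Z_a-1)\Big|\le|I|\delta+\sqrt{|I|B}.
\]
In both cases $B\ge|I|(1-2\delta)^2\ge A/4$. Lemma~\ref{lem:pair}(c) gives
\[
T\ge\frac{SA\,n(\alpha)}{4C_\lambda}\max\Big\{0,\log\frac A4\Big\}.
\]
Since $\log(S/\delta)+\log(A/4)\ge\frac12\log(SA/\delta)$, averaging this bound with \eqref{eq:lb1} proves \eqref{eq:lbB}. \qed

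\begin{remark}[The unsmoothed estimate is suboptimal for large $\varepsilon$]\label{rem:plug}
Let $y=|\beta|\varepsilon/\gamma\in[1,L/2)$. Take the instance above with $m=1$, one action, and exit probability $p(x)$ for some $x\in(y,L)$. With probability $(1-p(x))^N\ge e^{-No(x)}$, no exit is observed. By \eqref{eq:gadget}, the plug-in estimate $Q^*_{\widehat P,0}$ then has error $\gamma x/|\beta|>\varepsilon$. Letting $x\downarrow y$, we see that its $(\varepsilon,\delta)$-correctness requires
\[
N\ge\frac{e^L-e^y}{h(y)}\log\frac1\delta\ge n(\varepsilon)\log\frac1\delta .
\]
Theorem~\ref{thm:smooth} has $n(2\varepsilon)$ in place of $n(\varepsilon)$.
\end{remark}

\section{Conclusions}

For small $\varepsilon$, MB-RS-QVI is minimax optimal up to a universal constant among non-adaptive algorithms, for value and policy learning and for both signs of $\beta$. For larger $\varepsilon$ the two tasks have different complexities, and a smoothed version of the algorithm is optimal for each up to a factor of order $\log(SA/\delta)$.

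Three finer questions remain open. We do not know whether adaptive sampling can remove the term $\log A$. We have not determined the exact logarithmic factor when $|\beta|\varepsilon/\gamma$ is large. Finally, our lower-bound constant degrades as $\varepsilon$ approaches the accuracy at which no samples are needed.

\begin{thebibliography}{99}
\small

\bibitem[Agarwal et~al.(2020)]{agarwal}
A.~Agarwal, S.~Kakade, and L.~F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. In \emph{Conference on Learning Theory}, 2020.

\bibitem[Azar et~al.(2013)]{azar}
M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91(3), 2013.

\bibitem[Bahrami et~al.(2026a)]{bmt26a}
A.~Bahrami, O.~Mortensen, and M.~S. Talebi. Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931, 2026a.

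\bibitem[Bahrami et~al.(2026b)]{bmt26b}
A.~Bahrami, O.~Mortensen, and M.~S. Talebi. Provably efficient offline discounted reinforcement learning under recursive entropic risk. arXiv:2611.34840, 2026b.

\bibitem[Bhatia and Davis(2000)]{bhatia}
R.~Bhatia and C.~Davis. A better bound on the variance. \emph{American Mathematical Monthly}, 107(4), 2000.

\bibitem[Donoho and Liu(1991)]{donoho}
D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19(2), 1991.

\bibitem[Essakine and Vernade(2026)]{essakine}
A.~Essakine and C.~Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.

\bibitem[Fei et~al.(2021)]{fei}
Y.~Fei, Z.~Yang, Y.~Chen, and Z.~Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. In \emph{Advances in Neural Information Processing Systems}, 2021.

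\bibitem[Howard and Matheson(1972)]{howard}
R.~A. Howard and J.~E. Matheson. Risk-sensitive Markov decision processes. \emph{Management Science}, 18(7), 1972.

\bibitem[Iyengar(2005)]{iyengar}
G.~N. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2), 2005.

\bibitem[Kaufmann et~al.(2016)]{kaufmann}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17(1), 2016.

\bibitem[Li et~al.(2024)]{li}
G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. \emph{Operations Research}, 72(1), 2024.

\bibitem[Mortensen and Talebi(2025)]{mt25}
O.~Mortensen and M.~S. Talebi. Recursive entropic risk optimization in discounted MDPs: Sample complexity bounds with a generative model. arXiv:2506.00286, 2025.

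\bibitem[Mortensen and Talebi(2026)]{mt26}
O.~Mortensen and M.~S. Talebi. On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763, 2026.

\bibitem[Zhang et~al.(2024)]{zhang}
R.~Zhang, Y.~Hu, and N.~Li. Soft robust MDPs and risk-sensitive MDPs: Equivalence, policy gradient, and sample complexity. In \emph{International Conference on Learning Representations}, 2024.

\bibitem[Zurek and Chen(2025)]{zc25}
M.~Zurek and Y.~Chen. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. In \emph{Algorithmic Learning Theory}, 2025.

\bibitem[Zurek and Chen(2026)]{zc26}
M.~Zurek and Y.~Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

\end{thebibliography}

\appendix
\section{Supporting Lemmas}

Both lemmas below are standard. We include their short proofs.

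\begin{lemma}[Comparison principle]\label{lem:comp}
Let $\cB$ be a monotone $\gamma$-contraction of $(\R^d,\|\cdot\|)$ with fixed point $v^\circ$, and let $\tau\ge0$. If $v\le\cB v+\tau$, then $v\le v^\circ+\tau H$. If $v\ge\cB v-\tau$, then $v\ge v^\circ-\tau H$.
\end{lemma}

\begin{proof}
Let $c:=\max\{0,\max_i(v_i-v^\circ_i)\}$. Then $v\le\cB(v^\circ+c)+\tau\le v^\circ+\gamma c+\tau$. So $c\le\gamma c+\tau$, that is, $c\le\tau H$. The second claim is symmetric.
\end{proof}

\begin{lemma}[Chernoff's bound]\label{lem:chernoff}
Let $\widehat\nu$ be the empirical distribution of $N$ independent samples from $\nu\in\Delta(\cS)$. For $f\in\R^S$ and $\kappa>0$, let $\bar f:=\max\{\mu(f):\KL(\mu\|\nu)\le\kappa\}$. Then $\P(\widehat\nu(f)>\bar f)\le e^{-N\kappa}$.
\end{lemma}

\begin{proof}
Let $f_{\max}$ be the maximum of $f$ on the support of $\nu$. If $\bar f\ge f_{\max}$, the probability is zero. Otherwise, consider $\nu_t:=\nu e^{tf}/\nu(e^{tf})$ for $t\ge0$. As $t\to\infty$, $\nu_t(f)\to f_{\max}>\bar f$, so eventually $\KL(\nu_t\|\nu)>\kappa$. By continuity, some $t>0$ satisfies
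\[
\kappa=\KL(\nu_t\|\nu)=t\,\nu_t(f)-\log\nu(e^{tf}).
\]
For this $t$ we have $\nu_t(f)\le\bar f$. Markov's inequality gives $\P(\widehat\nu(f)>\bar f)\le\big(\nu(e^{tf})\,e^{-t\nu_t(f)}\big)^N=e^{-N\kappa}$.
\end{proof}

\end{document}
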